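\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Exponential Waiting Times for Variance-Bonus Exploration\\ with a Squared Exponential Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When trials are expensive, a common way to explore is to fit a Gaussian Process (GP) and reward the agent for visiting points of high posterior variance. VB-MCTS does this with a squared exponential kernel and a positive noise parameter, and is claimed to have polynomial sample complexity on deterministic Lipschitz tasks. We show that it can need exponentially many trials, whichever increasing function of the variance serves as the bonus. Consider a one-step task with $N+1$ equally spaced actions, in which only the action next to an endpoint is rewarded. Unless the initial trial hits that action, an exact planner first tries it after $\exp(\Theta(\sqrt N\log N))$ trials, even if the hyper-parameters are refitted arbitrarily within a compact set. For two-step tasks and fixed hyper-parameters, we prove that identifying an $\epsilon$-optimal policy can take $\exp(\Omega(\epsilon^{-1}\log^2(1/\epsilon)))$ trials. When the features do not depend on the unknown rewards, a large variance bonus followed by nearest-neighbour planning matches this exponent up to a constant.
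\end{abstract}

\section{Introduction}

A health authority choosing the coverage of an intervention can afford very few trials. For malaria control, Zou et al.~\cite{zou} address this with Variance-Bonus Monte Carlo Tree Search (VB-MCTS). The method fits a GP with a squared exponential (SE) kernel and plans with the posterior mean plus a multiple of the posterior variance. Their Theorem~1 states that, on Lipschitz tasks, the number of clearly suboptimal steps is polynomial in the accuracy and nearly linear in a covering number of the feature space. The intuition is familiar: the variance is large far from the data, so an agent that seeks variance should cover the space.

We ask how far such a guarantee can be pushed by choosing a better bonus. One might expect that a model which is too smooth is merely overconfident, and that a larger bonus compensates. But the difficulty lies in the \emph{order} in which the GP ranks the actions, and no increasing bonus changes that order. After $n$ observations, an SE model with a positive noise parameter resolves only polynomials of degree about $\log n/\log\log n$. An untried action can therefore be ranked below actions that have been repeated exponentially often.

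We prove that this happens and determine how long it lasts. The contributions are as follows. \textbf{(1)} For every design on an interval, the posterior variance cannot attain its maximum in a boundary layer of width $c(\log\log n/\log n)^2$, other than at the endpoint. On a plain grid this gives the waiting time $\exp(\Theta(\sqrt N\log N))$, for exact maximization and hyper-parameters in a compact set. It contradicts Theorem~1 of~\cite{zou} when hyper-parameters are so restricted. \textbf{(2)} In a two-step task, observations from the first step suppress exploration at the second. With fixed hyper-parameters, this costs $\exp(\Omega(\epsilon^{-1}\log^2(1/\epsilon)))$ trials, even under approximate maximization and with any rule for the final decision. \textbf{(3)} For fixed hyper-parameters, horizon and dimension, and features determined by the actions, a large variance bonus collects enough data to identify an $\epsilon$-optimal policy in $\exp(O(\epsilon^{-1}\log^2(1/\epsilon)))$ trials.

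\section{Related Work}

Covering-number bounds for GP-based exploration go back to GP-Rmax~\cite{grande}. On the negative side, Kolter and Ng~\cite{kolter} show that quickly decaying bonuses are not PAC in stochastic tabular tasks. For GP bandits with objectives of bounded reproducing-kernel norm, the minimax lower bounds~\cite{scarlett} and the lower bounds for over-optimistic GP-UCB~\cite{wang} are polynomial. Bogunovic and Krause~\cite{bogunovic} give upper bounds for objectives outside that class. A fixed SE prior is known to estimate rough functions at logarithmic rates~\cite{vaart}, and its variance is known to be too small~\cite{karvonen}. Those two results concern the quality of the fit. Ours concern where the data are collected, so they apply to every estimator.

The closest result is due to Yarotsky~\cite{yar1}, who shows that noiseless expected improvement with an SE kernel can miss the optimum of a smooth function. There the trajectory collapses onto the best known point. Our lower bounds hold even for pure exploration, and they come with matching upper bounds. Sequential variance maximization is usually regarded as space-filling~\cite{zhang}, although its attraction to the boundary is well documented~\cite{bankestad}. We know of no earlier exponential lower bound on the time it takes to fill the space.

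Several ingredients are borrowed. Optimal designs for polynomial regression of degree $q$ leave a gap of order $q^{-2}$ next to each endpoint~\cite{guest}, and degree $\sqrt N$ is the classical threshold for an $N$-point grid~\cite{coppersmith}. These facts suggested Lemma~\ref{lem:layer}, which has to hold for arbitrary designs. The Harish-Chandra--Itzykson--Zuber (HCIZ) formula~\cite{harish,iz} was applied to noiseless SE interpolation in~\cite{bos,yar2}. The link between ridge regularization and determinantal sampling appears in~\cite{fanuel}.

\section{Hard Instances for VB-MCTS}

\subsection{Intervention Planning as MDP}

A trial is one episode of a deterministic MDP with horizon $H$ and a fixed start state. Its return is the sum of its rewards.

\paragraph{Action} The action set $\mathcal A$ is finite. In the lower bounds it is the grid $\mathcal A_N=\{0,1/N,\dots,1\}$ of coverage levels.

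\paragraph{Reward} A known map sends the state and action at step $h$ to a feature $x_h\in[0,1]^m$. The reward is $r_h=f(x_h)$, where $f:[0,1]^m\to[0,1]$ is unknown and $1$-Lipschitz.

\paragraph{State} As in~\cite{zou}, $s_h=(r_{h-1},a_{h-1},h)$. Only the first coordinate of the next state is unknown, so the world model has to learn $f$. Throughout, $x_h$ is determined by the actions taken so far in the trial.

\subsection{Variance-Driven Policy Search}

\paragraph{World Model} The GP has mean zero, covariance $\alpha^2k$ and noise variance $\omega^2$, where $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. It is updated after every step. Put $\lambda=\omega^2/\alpha^2$. Given inputs $x_1,\dots,x_n$, possibly repeated, with Gram matrix $K$ and rewards $\mathbf r$, write
\[
\mu(x)=\mathbf k_x^\top(K+\lambda I)^{-1}\mathbf r,\qquad
\sigma^2(x)=1-\mathbf k_x^\top(K+\lambda I)^{-1}\mathbf k_x,
\]
where $\mathbf k_x=(k(x,x_i))_i$. The omitted factor $\alpha^2$ in the variance only rescales the bonus. We assume that $(\ell,\lambda)$ lies in a compact set $\Theta\subset(0,\infty)^2$. Constants $c,C>0$ depend only on $\Theta$ and $m$ unless stated otherwise, and may change from line to line.

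Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k$, and put
\[
\|g\|_n^2=\|g\|^2+\lambda^{-1}\sum_{i=1}^n g(x_i)^2,\qquad \mathcal B=\{g:\|g\|_n\le1\}.
\]
The posterior standard deviation of a linear combination $\Lambda$ of point evaluations is $\sup_{g\in\mathcal B}|\Lambda g|$; see~\cite{kanagawa}. In particular,
\begin{equation}\label{eq:basic}
\sigma^2(x)\ge\frac{g(x)^2}{\|g\|_n^2},\qquad
\sigma^2(x)\ge\frac{\lambda}{\lambda+n},\qquad
\sigma^2(x)\le\frac\lambda\nu\ \text{ if $x$ was observed $\nu$ times.}
\end{equation}

\paragraph{Exploration and Planning} Let $0<\kappa\le1$. Call an agent \emph{$\kappa$-variance-driven} if, from the second trial on and while all observed rewards are zero, the feature it selects has $\sigma$ at least $\kappa$ times the largest value available at that step. Its first trial is arbitrary.

In our hard instances, the features available at a step do not depend on earlier actions, and zero rewards give $\mu\equiv0$. Hence exact planning with the reward $\mu+b(\sigma)$ is $1$-variance-driven for every strictly increasing $b$, even if $b$ changes at every step. This covers VB-MCTS, where $b(\sigma)=\beta\sigma^2$ with $\beta>0$; exact planning is also assumed in the analysis of~\cite{zou}. It covers GP-UCB with any positive schedule and pure uncertainty sampling as well.

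\paragraph{Test Functions} We use two standard facts about polynomials. First, for $0<a<b$ a rescaled Chebyshev polynomial $\psi$ of degree $j$ satisfies
\begin{equation}\label{eq:cheb}
\psi(0)=1,\qquad |\psi|\le2\exp(-2j\sqrt{a/b})\ \text{ on }[a,b].
\end{equation}
Second, if $P$ has degree at most $D\ge1$, its Legendre expansion shows that the absolute values of its coefficients sum to at most $C^D\|P\|_{L^2[1/2,1]}$. The functions $k(x,x^*)(x-x^*)^\iota$, indexed by multi-indices $\iota$, are orthogonal with squared norms $\iota!\,\ell^{2|\iota|}$. Therefore
\begin{equation}\label{eq:norm}
\|k(\cdot,0)P\|^2\le(CD)^D\!\int_{1/2}^1\!P^2\quad(m=1),\qquad
\|k(\cdot,x^*)P(|\cdot-x^*|^2)\|^2\le(CD)^{2D}\!\int_{1/2}^1\!P^2 .
\end{equation}

\paragraph{Effective Degree} In the next two lemmas, $m=1$ and $x_1,\dots,x_n\in[0,1]$ are arbitrary, with $n\ge1$. Let $M=\max_{[0,1]}\sigma$. Let $q=q(n)$ be the least integer $q\ge2$ with $q^q\ge n$, so that $q\sim\log n/\log\log n$.

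\begin{lemma}\label{lem:degree}
There is a constant $C_*$ such that the following hold.
\textbf{(a)} Every $g\in\mathcal B$ has $|g'|\le Cq^2M$ on $[0,1]$. Hence $\sigma$ is $Cq^2M$-Lipschitz there.
\textbf{(b)} Every $g\in\mathcal B$ has $|g^{(j)}|/j!\le(C_*q/j)^jM$ on $[1/4,3/4]$ for $1\le j\le q$.
\textbf{(c)} $M^2\ge cq/n$.
\end{lemma}

\begin{proof}
Let $g\in\mathcal B$. Then $\|g\|\le1$, and $|g|\le M$ on $[0,1]$. The reproducing property gives
$|g^{(j)}|\le\ell^{-j}\sqrt{(2j-1)!!}\le C^j\sqrt{j!}$ on $\mathbb R$.
So $g$ is entire. For large $p$, its Taylor polynomial $P$ of degree $p$ at $1/2$ has error at most $(C/p)^{p/2}$ on the disc $|z-1/2|\le2$. By~\eqref{eq:basic}, $M\ge cq^{-q/2}$. Taking $p=C_0q$ with a large integer constant $C_0$ makes the error at most $M$.

Thus $|P|\le2M$ on $[0,1]$. The Bernstein--Walsh inequality gives $|P(z)|\le2Me^{p\Gamma(z)}$, where $\Gamma$ is the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. Hence $|g(z)|\le3Me^{C_0q\Gamma(z)}$ on the disc. There,
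\[
\Gamma(z)\le C\operatorname{dist}(z,[0,1])^{1/2},\qquad \Gamma(z)\le C\operatorname{dist}(z,[1/4,3/4]).
\]
Cauchy's estimate on circles of radius $q^{-2}$ gives (a), and on circles of radius $j/q$ it gives (b).

For (c), let $W$ consist of the functions $k(\cdot,0)P$ with $\deg P\le p$. By~\eqref{eq:norm}, $\|g\|^2\le(C_1p)^p\int_0^1g^2$ on $W$, for a constant $C_1\ge2$. Take $p=\lfloor(q-1)/C_1\rfloor$. If $p=0$, then $q$ is bounded and (c) follows from~\eqref{eq:basic}. Otherwise $(C_1p)^p\le(q-1)^{q-1}<n$. So $\|g\|_n^2\le\int g^2\,d\pi$ on $W$, where $\pi=n\,dx|_{[0,1]}+\lambda^{-1}\sum_i\delta_{x_i}$. For a $\pi$-orthonormal basis $g_0,\dots,g_p$ of $W$, this implies $\sigma^2\ge\sum_jg_j^2$. Integrating against $\pi$ gives $M^2n(1+1/\lambda)\ge p+1$.
\end{proof}

\paragraph{Boundary Layer} The next lemma makes no assumption on how the design was produced.

\begin{lemma}\label{lem:layer}
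There is $c>0$ such that $\sigma$ has no local maximum $u\in(0,c/q^2)$ with $\sigma(u)\ge\max\{\sigma(0),\sigma(1),M/2\}$.
\end{lemma}

\begin{proof}
Suppose that $u$ is such a point, and write $v=\sigma^2$. We express $v$ as a mixture of noiseless variances and show that $v'(u)=0$ and $v''(u)\le0$ are incompatible.

\paragraph{Mixture} For $S\subseteq\{1,\dots,n\}$, let $D_S(x)$ be the Gram determinant of $k$ at $x$ and $(x_i)_{i\in S}$. Let $K^x=K-\mathbf k_x\mathbf k_x^\top$, whose principal minors are the $D_S(x)$, and let $Z=\det(I+K/\lambda)$. The matrix determinant lemma gives
\begin{equation}\label{eq:mix}
Zv(x)=\det(I+K^x/\lambda)=\sum_S\lambda^{-|S|}D_S(x).
\end{equation}
Draw $S$ with probability $\lambda^{-|S|}D_S(u)/(Zv(u))$. This is a determinantal process with marginal kernel $\Pi=K^u(K^u+\lambda I)^{-1}$~\cite{kulesza}. That is, $\Pr(i\in S)=\Pi_{ii}$, and for $i\ne j$,
\begin{equation}\label{eq:neg}
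\Pr(i,j\in S)=\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}.
\end{equation}
Each $D_S$ is nonnegative, so $D_S(u)=0$ implies $D_S'(u)=0$ and $D_S''(u)\ge0$. With all functions evaluated at $u$, we obtain
\begin{equation}\label{eq:opt}
\E[D_S'/D_S]=0,\qquad \E[D_S''/D_S]\le0 .
\end{equation}

\paragraph{Factorization} The HCIZ formula states that, for real $y_0,\dots,y_p$ and $t>0$,
\[
\det[e^{ty_iy_j}]=c_{p,t}\prod_{i<j}(y_i-y_j)^2\int\exp\Big(t\sum_{i,j}|U_{ij}|^2y_iy_j\Big)\,dU,
\]
where $c_{p,t}>0$ and $dU$ is Haar measure on the unitary group $\mathrm U(p+1)$. Apply it with $t=\ell^{-2}$, with $y_0=x$, and with $y_1,\dots,y_p$ the points of a set $S$ of positive probability. The matrix $(|U_{ij}|^2)$ is doubly stochastic, so
\[
D_S(x)=c_S\,h_S(x)\prod_{i\in S}(x-x_i)^2,\qquad
h_S(x)=\int\exp\Big(-\frac1{2\ell^2}\sum_{i,j}|U_{ij}|^2(y_i-y_j)^2\Big)dU,
\]
with $c_S>0$. Put $\tau=2/\ell^2$. On $[0,1]$, the exponent has first derivative in $[-\tau,\tau]$ and second derivative at least $-\tau$. Hence $|(\log h_S)'|\le\tau$ and $(\log h_S)''\ge-\tau$. Define
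\[
A=\sum_{i\in S,\ x_i<u}\frac1{u-x_i},\qquad B=\sum_{i\in S,\ x_i>u}\frac1{x_i-u},\qquad \bar A=\E A .
\]
At $u$ we have $D_S'/D_S=2(A-B)+\eta_S$ with $|\eta_S|\le\tau$. Using $(s+\eta)^2\ge\frac34s^2-3\eta^2$,
\[
D_S''/D_S\ge3(A-B)^2-3\tau^2-2(A^2+B^2)-\tau\ge A^2-6AB-C .
\]
The first part of~\eqref{eq:opt} gives $\E B\le\bar A+\tau/2$, and~\eqref{eq:neg} gives $\E[AB]\le\bar A\,\E B$. Moreover $A\ge1/u$ whenever $A>0$, so $\E A^2\ge\bar A/u$. The second part of~\eqref{eq:opt} now yields
\begin{equation}\label{eq:key}
\bar A/u\le6\bar A(\bar A+\tau/2)+C .
\end{equation}

\paragraph{Upper bound on $\bar A$} The matrix $\lambda\Pi=K^u-K^u(K^u+\lambda I)^{-1}K^u$ is the covariance of the GP at the inputs, given the noisy data and its exact value at $u$. So $\lambda\Pi_{ii}$ is at most the posterior variance of the increment from $u$ to $x_i$. By Lemma~\ref{lem:degree}(a), this is at most $Cq^4M^2(u-x_i)^2$. If $n_0$ inputs lie in $[0,u)$, it follows that $\bar A\le Cn_0M^2q^4u$.

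Choose $g\in\mathcal B$ with $g(u)=\sigma(u)\ge M/2$. For small $c$, Lemma~\ref{lem:degree}(a) gives $g\ge M/4$ on $[0,u]$, and thus $n_0M^2\le16\lambda$. Therefore
\begin{equation}\label{eq:Aup}
\bar A\le Cq^4u .
\end{equation}

\paragraph{Lower bound on $\bar A$} We first claim that $D_S'/D_S\le-c_0:=-2e^{-1/\ell^2}$ at $u$ if $S\ne\emptyset$ and $A=0$. Translate $u$ to $0$, so that the points of $S$ become $0<s_1<\dots<s_p\le1$. Let $k^S$ be the covariance given exact values at these points, and put
\[
G_S(x)=e^{x^2/2\ell^2}\,k^S(0,x)/k^S(0,0).
\]
Then $D_S'/D_S=2G_S'(0)$. The function $G_S$ is a linear combination of $1,e^{s_1x/\ell^2},\dots,e^{s_px/\ell^2}$, with $G_S(0)=1$ and $G_S(s_j)=0$.

By Rolle's theorem, a nonzero combination of $p+1$ distinct real exponentials has at most $p$ real zeros. Suppose $p\ge2$, and let $S'$ omit $s_1$. The only zeros of $G_{S'}$ are $s_2,\dots,s_p$, so $G_{S'}(s_1)>0$. The difference $G_S-G_{S'}$ is therefore negative at $s_1$, and its only zeros are $0,s_2,\dots,s_p$. It is negative on $(0,s_2)$, which gives $G_S'(0)\le G_{S'}'(0)$. Repeating until only $s=s_p$ remains, we get
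\[
G_S'(0)\le-\frac{s/\ell^2}{e^{s^2/\ell^2}-1}\le-e^{-1/\ell^2}.
\]
This proves the claim.

Next choose $x\in\{0,1\}$ with $|x-x_1|\ge1/2$. By~\eqref{eq:mix},
\[
Zv(u)\ge Zv(x)\ge1+\lambda^{-1}(1-e^{-1/4\ell^2}).
\]
So $\Pr(S\ne\emptyset)=1-1/(Zv(u))\ge c_1$ for a constant $c_1>0$. Also $\Pr(A>0)\le u\bar A\le\bar A$. The empty set contributes zero to the first part of~\eqref{eq:opt}, and a set with $A>0$ contributes at most $2A+\tau$. Hence
\[
0\le-c_0(c_1-\bar A)+(2+\tau)\bar A,
\]
and $\bar A\ge c_2$ for a constant $c_2>0$.

Finally, divide~\eqref{eq:key} by $\bar A$ and use~\eqref{eq:Aup}. This gives $1\le Cq^4u^2+Cu$, which is false for $u<c/q^2$ when $c$ is small.
\end{proof}

\subsection{Sample Complexity}

We begin with a single explicit task that is hard for every bonus.

\begin{theorem}\label{th:one}
Let $N$ be sufficiently large. Consider the one-step task with actions $\mathcal A_N$, feature $x=a$, and $f(x)=\max\{0,\,1/N-|x-1/N|\}$. Take any $1$-variance-driven agent whose first action is not $1/N$. Its hyper-parameters may change arbitrarily within $\Theta$. Then the first trial $T_N$ with a nonzero reward satisfies
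\[
\exp(c\sqrt N\log N)\le T_N\le\exp(C\sqrt N\log N).
\]
\end{theorem}

\begin{proof}
Only the action $1/N$ has a nonzero reward. Until it is played, every trial after the first maximizes $\sigma$ over $\mathcal A_N$.

\paragraph{Lower bound} Let $Q=\lfloor c'\sqrt N\rfloor$ with $c'$ small, and let $1\le n\le Q^Q$, so that $q\le Q$. By Lemma~\ref{lem:degree}(a), $\max_{\mathcal A_N}\sigma\ge M/2$. Suppose that $1/N$ attains this maximum. Then the maximum of $\sigma$ over $[0,2/N]$ is attained at an interior point $u$, and $\sigma(u)\ge\max\{\sigma(0),\sigma(1),M/2\}$. Since $u<2/N\le2c'^2/q^2$, this contradicts Lemma~\ref{lem:layer}. Hence $T_N>Q^Q$.

\paragraph{Upper bound} Put $p=\lceil\sqrt N\rceil$. With $z=N\sin^2\theta$, the Fej\'er kernel $\Phi(z)=\sin^2(p\theta)/(p\sin\theta)^2$ is a polynomial in $z$ of degree $p-1$. It satisfies $0\le\Phi(z)\le1/z$ on $(0,N]$. Also $\Phi(1)\ge1/2$ for large $N$, since $\Phi(1)\to\sin^21$. By~\eqref{eq:cheb}, there is $\psi$ of degree $2p$ with $\psi(0)=1$ and $|\psi|\le1/8$ on $[1,N-1]$. Define
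\[
P(z)=z\,\frac{\Phi(z)^2}{\Phi(1)^2}\,\psi(z-1),\qquad g(x)=\frac{k(x,0)}{k(1/N,0)}P(Nx).
\]
Then $P(0)=0$, $P(1)=1$, and $|P(z)|\le1/(2z)$ on $[2,N]$. So $g(1/N)=1$, and the squares of $g$ at the other actions sum to at most $1/4$. By~\eqref{eq:norm}, uniformly over $\Theta$, we have $4\lambda\|g\|^2+4\le\nu$ for an integer $\nu\le\exp(C\sqrt N\log N)$.

Suppose that $1/N$ is not played in the first $N\nu$ trials. Consider the first trial in which some action is played for the $\nu$-th time. By~\eqref{eq:basic}, just before that trial this action has variance at most $\lambda/(\nu-1)$, whereas
\[
\sigma^2(1/N)\ge\frac1{\|g\|^2+\nu/(4\lambda)}\ge\frac{2\lambda}\nu>\frac\lambda{\nu-1}.
\]
This is a contradiction, so $T_N\le N\nu$.
\end{proof}

With accuracy $\epsilon\asymp1/N$, the exponent in Theorem~\ref{th:one} is $\epsilon^{-1/2}\log(1/\epsilon)$. A second step makes the task much harder. The agent has to pass through a small cluster of features in every trial, and these observations depress the variance nearby.

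\begin{theorem}\label{th:two}
Fix $\kappa\in(0,1]$ and $\delta\in(0,1)$. There is $c=c(\Theta,\kappa,\delta)>0$ such that, for all small $\epsilon$, some finite family of two-step tasks has the following property. The tasks have $m=1$ and $O(\epsilon^{-3})$ actions, and differ only in the $1$-Lipschitz function $f$. Take any $\kappa$-variance-driven agent whose hyper-parameters are constant from the second trial on, while all rewards are zero. Then on one of the tasks, with probability at least $1-\delta$, none of the first
\[
T\ge\exp\big(c\,\epsilon^{-1}\log^2(1/\epsilon)\big)
\]
trials is $\epsilon$-optimal, and neither is the policy recommended after them, whatever the recommendation rule. Here $T$ is the integer specified in the proof.
\end{theorem}

\begin{proof}
We choose constants $t_0$ and $J=\lceil(t_0+1)/\delta\rceil$ below, with $t_0$ depending only on $\Theta$ and $\kappa$.

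\paragraph{Construction} Put
\[
d=\lfloor\tfrac1{20}\log(1/\epsilon)\rfloor,\quad w=6J\epsilon,\quad Q=\lfloor d/(4C_*w)\rfloor,\quad T=\lfloor Q^Q/2\rfloor,\quad N=\lceil\epsilon^{-3}\rceil .
\]
Since $Q\asymp\epsilon^{-1}\log(1/\epsilon)$, the integer $T$ has the stated size. Place $d$ equally spaced \emph{anchors} $z_1<\dots<z_d=z_1+w$, with $z_1\in[1/4,1/2]$ chosen so that no anchor lies in $\mathcal A_N$. Let $I=[z_1,z_1+2w]\subset[1/4,3/4]$.

Both steps use the actions $\mathcal A_N$. At step one, the feature map is any surjection onto the anchors. At step two, the feature is the action itself. For $1\le j\le J$, task $j$ has
\[
f_j(x)=\max\{0,\ 3\epsilon-|x-z_d-(6j-3)\epsilon|\}.
\]
The sets $I_j=\{f_j>0\}$ are disjoint, lie in $I$, and contain no anchor. The optimal return in task $j$ is at least $2\epsilon$. So an $\epsilon$-optimal policy must take its second action in $I_j$.

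Run the agent with $f\equiv0$, and consider the moment before step two of trial $t\le T$. There are $n=2t-1$ inputs, so $q\le Q$, and $t$ of them were collected at step one. We show that
\begin{equation}\label{eq:shadow}
\sigma(x)\le\kappa M/4\qquad\text{for all }x\in I\text{ and }t_0<t\le T .
\end{equation}

\paragraph{Early trials} Suppose $q\le\epsilon^{-1/2}$. For each $g\in\mathcal B$, some anchor has $|g|\le\sqrt{\lambda/t}$. Lemma~\ref{lem:degree}(b) with $j=1$ then gives $|g(x)|\le\sqrt{\lambda/t}+2C_*qwM$ on $I$. By Lemma~\ref{lem:degree}(c),
\[
\sigma(x)/M\le Cq^{-1/2}+CJ\epsilon^{1/2}.
\]
Choose $t_0$ so that the first term is at most $\kappa/8$ for $t>t_0$. This fixes $J$. The second term is at most $\kappa/8$ for small $\epsilon$.

\paragraph{Late trials} Suppose $q>\epsilon^{-1/2}$. For small $\epsilon$, we then have $q\ge d$ and $t\ge2d+2$. In trials $2,\dots,t$, some anchor was selected at step one at least $(t-1)/d$ times. Just before the last of these selections it had at least $t/(2d)$ observations, so its variance was at most $2\lambda d/t$. The agent is $\kappa$-variance-driven, and with constant hyper-parameters variances only decrease. Hence, at the present moment,
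\[
\max_i\sigma^2(z_i)\le2\lambda d/(\kappa^2t).
\]
Interpolate $g\in\mathcal B$ at the anchors. On $I$, the absolute values of the Lagrange basis polynomials sum to at most
\[
\sum_{i=1}^d\frac{(2(d-1))^{d-1}}{(i-1)!\,(d-i)!}\le(4e)^{d-1}\le\epsilon^{-1/8}.
\]
By Lemma~\ref{lem:degree}(b), the interpolation error on $I$ is at most $(2wC_*q/d)^dM\le2^{-d}M$. Using Lemma~\ref{lem:degree}(c),
\[
\sigma(x)/M\le C\kappa^{-1}\epsilon^{-1/8}\sqrt{d/q}+2^{-d}\le C\kappa^{-1}\epsilon^{1/8}\sqrt d+2^{-d}.
\]
This tends to zero with $\epsilon$, which proves~\eqref{eq:shadow}.

\paragraph{Indistinguishability} Since $Q^2/N\to0$, Lemma~\ref{lem:degree}(a) gives $\max_{\mathcal A_N}\sigma\ge M/2$. The second action therefore has $\sigma\ge\kappa M/2$. By~\eqref{eq:shadow}, it lies outside $I$ whenever $t_0<t\le T$. So the $T$ trials and the recommendation together meet at most $t_0+1$ of the sets $I_j$. By averaging, some $I_j$ is met with probability at most $(t_0+1)/J\le\delta$. Whenever it is not met, the run on task $j$ with the same internal randomness is identical to the run on $f\equiv0$.
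\end{proof}

The last theorem shows that both logarithmic factors in Theorem~\ref{th:two} are correct.

\begin{theorem}\label{th:upper}
Fix $m$ and the hyper-parameters. Let $H\ge1$, $0<\epsilon\le1$ and $L=1+\log(2H/\epsilon)$. There is an integer
\[
T\le\exp(CH\epsilon^{-1}L^2)
\]
with the following property. Consider any task of Section~3.1, so that the features are determined by the actions. After an arbitrary first trial, replan exactly at every step with the reward $\mu+\beta\sigma^2$, where $\beta\ge2(HT)^3/\sqrt\lambda$. Then after $T$ trials every reachable feature is within $\rho=\epsilon/(2H)$ of an observed one. Consequently, a plan that is optimal for the nearest-neighbour estimate of $f$ is $\epsilon$-optimal.
\end{theorem}

\begin{proof}
Let $j=\lceil C_2L/\rho\rceil$, where $C_2$ is a large constant, and let $\eta=2\exp(-2j\rho/\sqrt m)<1$. Set $T=\lceil(Cj)^{2j}/\eta^2\rceil$, with $C\ge1$ as in~\eqref{eq:norm}. Then $\log T=O(j\log j)=O(\rho^{-1}L^2)$. Suppose that a reachable feature $x^*$ is farther than $\rho$ from all $HT$ observed features.

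\paragraph{Remaining variance} Take $\psi$ of degree $j$ from~\eqref{eq:cheb} for the interval $[\rho^2,m]$, and let $g=k(\cdot,x^*)\psi(|\cdot-x^*|^2)$. Then $g(x^*)=1$ and $\|g\|^2\le T\eta^2$, while $|g|\le\eta$ at every observed feature. By~\eqref{eq:basic}, throughout the $T$ trials,
\begin{equation}\label{eq:rem}
\sigma^2(x^*)\ge\frac1{T\eta^2(1+H/\lambda)} .
\end{equation}

\paragraph{Collected variance} Fix a trial after the first. Let $\sigma_h^2$ be the variance before step $h$. Let $W_h$ be the largest sum of $\sigma_h^2$ along a continuation from the current state, with $W_{H+1}=0$.

The mean $\mu$ minimizes $\|\mu\|^2+\lambda^{-1}\sum_i(\mu(x_i)-r_i)^2$. Comparing with the zero function gives $|\mu|\le\|\mu\|\le\sqrt{HT/\lambda}$. So the chosen continuation has variance sum at least $W_h-\xi$, where $\xi=2H\sqrt{HT/\lambda}/\beta\le1/(HT)$. The rank-one update gives $\sigma_h^2(x)\le\sigma_{h+1}^2(x)+\sigma_h^2(x_h)/\lambda$ for every $x$. Hence
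\[
W_h\le(1+H/\lambda)\,\sigma_h^2(x_h)+W_{h+1}+\xi .
\]
Also $W_1\ge\sigma_1^2(x^*)$, because $x^*$ is reachable.

\paragraph{Comparison} For the SE kernel on $[0,1]^m$ and any $n\ge2$ inputs, the variances at the inputs just before they are observed sum to at most $C(\log n)^{m+1}$ \cite[Theorem~5 and the proof of Lemma~5.4]{srinivas}. Sum the preceding inequality over steps and over trials $2,\dots,T$, and use~\eqref{eq:rem}. This gives
\[
\eta^{-2}\le CH^2(\log HT)^{m+1}.
\]
Since $H\le e^L$ and $\log HT\le Cj^2\le CC_2^2e^{4L}$, the right side is at most $CC_2^{2m+2}e^{(4m+6)L}$. The left side is at least $\frac14e^{4C_2L/\sqrt m}$. As $L\ge1$, this is impossible for large $C_2$.

The nearest-neighbour estimate therefore has error at most $\rho$ at every reachable feature. Its optimal plan loses at most $2H\rho=\epsilon$.
\end{proof}

\section{Consequences}

\paragraph{The Claimed Guarantee} The task of Theorem~\ref{th:one} has a compact feature space and bounded targets. Its reward and action value are $1$-Lipschitz. Every covering number of its feature space is at most $N+1$, and the discount factor plays no role. For $\epsilon=1/(5N)$, constant confidence and discount $1/2$, Theorem~1 of~\cite{zou} thus allows $O(N^4\log^2N)$ steps that are not $4\epsilon$-optimal. With hyper-parameters in $\Theta$ and a uniformly random first action, VB-MCTS instead takes $\exp(\Theta(\sqrt N\log N))$ such steps before its first reward, with probability $N/(N+1)$. The step of that analysis which fails is the inference from small variance to small error. Here the variance at $1/N$ becomes exponentially small while the error there remains $1/N$.

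\paragraph{Evidence Maximization} On all-zero rewards, unconstrained evidence maximization sends $\alpha$ to zero, so some constraint is needed. Theorem~\ref{th:one} allows any fitting rule with values in $\Theta$. Theorem~\ref{th:two} covers evidence maximization over a compact box of positive values of $(\ell,\alpha,\omega)$, as we now check.

On zero rewards this rule minimizes $\log\det\Sigma$, where $\Sigma=\alpha^2K+\omega^2I$. The objective is strictly increasing in $\alpha$ and $\omega$. Decreasing $\ell$ replaces $\Sigma$ by $\E[\Delta\Sigma\Delta^*]$, where $\Delta=\operatorname{diag}(e^{\mathrm i\zeta x_j})$ and $\zeta$ is a centered Gaussian. By strict concavity, this strictly increases $\log\det$ as soon as two inputs differ. The anchors are off the grid, so two inputs differ after the first trial. From then on, the rule returns the same corner of the box.

\paragraph{Data Efficiency} We draw three further conclusions. \textbf{(1)} For two-step tasks with action-determined features and fixed hyper-parameters, the best worst-case identification time obtainable by tuning the bonus is $\exp(\Theta(\epsilon^{-1}\log^2(1/\epsilon)))$. This holds in every fixed dimension, since the instances of Theorem~\ref{th:two} embed along a coordinate axis. Simply visiting a $\rho$-net of the reachable features takes $O(\epsilon^{-m})$ trials. \textbf{(2)} Uncertainty sampling on the whole interval $[0,1]$ fills it extremely slowly. By Lemma~\ref{lem:layer}, among the first $T$ points only the initial one can lie in $(0,c/q(T)^2)$. The fill distance is therefore at least $c(\log\log T/\log T)^2$. \textbf{(3)} A fixed length-scale has to shrink with the accuracy. For $\ell\le1$, scale the features and rewards of Theorem~\ref{th:two} by $\ell$, starting from length-scale one. When $\epsilon/\ell$ is small, the lower bound becomes $\exp(c(\ell/\epsilon)\log^2(\ell/\epsilon))$, with $c$ independent of $\ell$. For $\lambda$ in a fixed compact range, a bound polynomial in $1/\epsilon$ thus requires $\ell=O(\epsilon\log(1/\epsilon))$.

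\section{Conclusion and Future Work}

With an SE kernel and hyper-parameters in a compact set, no increasing variance bonus gives polynomial sample complexity on deterministic Lipschitz tasks. We determined the exponent up to a constant for the action next to the end of a grid, and, with fixed hyper-parameters, for two-step tasks with action-determined features. These are asymptotic worst-case results on tasks with flat reward regions, and they do not bear on the 20-trial experiments of~\cite{zou}. Theorem~\ref{th:upper} bounds the time to identify a good policy by nearest neighbours. It does not bound later mistakes of the GP planner, and it does not cover features that contain the previous reward. Removing these two restrictions, and extending the boundary layer to cubes of higher dimension, remain open.

\end{document}
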